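\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\cl}{\underline{\pmb{c}}}
\newcommand{\cu}{\overline{\pmb{c}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}

\begin{document}

\title{The approximation threshold of two-stage minmax regret\\ for matroids and spanning trees is two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with combinatorial optimization problems whose solutions are bought in two stages. The second-stage costs lie in given intervals, and a first-stage decision is judged by its maximum regret. Goerigk, Kasperski and Zieli\'nski introduced this model and left open its approximability and its complexity for matroids and spanning trees. We show that a 2-approximate solution can be found for every matroid by one weighted matroid intersection, which uses only the lowest and the highest scenario. Among all clutters, this method has a bounded ratio precisely for the base families of matroids. We then prove that the factor 2 is optimal, already for spanning trees. For every constant $\rho<2$, approximation within $\rho$ is $\Sigma_2^p$-hard, and it is impossible in polynomial time unless $\mathrm{P}=\mathrm{NP}$. The threshold for estimating the maximum regret of a given solution in polynomial time is also exactly~2.
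\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ elements and let $\X\subseteq 2^E$ be a nonempty family of \emph{feasible solutions}. For a vector $\pmb{c}\in\Rset_+^E$ and a set $B\subseteq E$ we write $c(B)=\sum_{e\in B}c_e$. Our starting point is the deterministic problem
\begin{equation}
\min_{B\in\X}\; c(B). \tag{$\mathcal{P}$}
\end{equation}
We call $\mathcal{P}$ \emph{matroidal} if $\X$ is the family of bases of a matroid. The main examples are \textsc{Minimum Spanning Tree} and \textsc{Selection}, in which $\X$ consists of all sets of a prescribed size.

Suppose that each cost is only known to lie in an interval. The \emph{minmax regret} criterion asks for a solution whose largest excess over the optimum, taken over all possible costs, is as small as possible (see~\cite{KY97,ABV09}). In the single-stage setting this problem is polynomially solvable for \textsc{Selection}~\cite{A01} and NP-hard for \textsc{Minimum Spanning Tree}~\cite{AH04,AL04}. The basic positive result is that solving $\mathcal{P}$ for the midpoints of the intervals gives a 2-approximation~\cite{KZ06}. The published lower bounds are much smaller than~2. Kasperski and Zieli\'nski~\cite{KZ26} recently obtained $1.00256937$ for spanning trees and, under the Unique Games Conjecture, $4/3$ for assignments.

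Goerigk, Kasperski and Zieli\'nski~\cite{GKZ21} carried the minmax regret criterion over to two stages. In their model, denoted by \textsc{TStR}~$\mathcal{P}$, some elements are bought now at known costs. The remaining ones are bought after the uncertain second-stage costs have been revealed. They found that the single-stage theory does not survive this change. The midpoint solution can be arbitrarily bad, even when one of two items is to be selected, and for shortest paths it is NP-hard just to evaluate the maximum regret. For \textsc{Selection} they gave compact mixed integer programming (MIP) formulations and a greedy heuristic, which they conjectured to have ratio~2. They pointed out that no approximation algorithm was known for \textsc{TStR}~$\mathcal{P}$, and they asked about the complexity of matroidal problems, in particular of \textsc{Minimum Spanning Tree}. For an explicit list of scenarios, the two-stage spanning tree problem is hard to approximate within a logarithmic factor, under both the expected and the maximum cost~\cite{DRS05,KZ11}. It is thus not clear in advance that any constant ratio can be achieved.

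In this paper we determine the approximability of the class of matroidal problems. We first show that the maximum regret of any first-stage solution is at most the sum of its regrets under two fixed scenarios, in which all costs are at their lower bounds and all costs are at their upper bounds. Minimizing this sum gives a 2-approximation algorithm for every matroid. So the midpoint theorem does have a two-stage counterpart, in which one averages the \emph{total costs} under the two scenarios instead of the scenarios themselves. Our main result is that this algorithm is best possible. For spanning trees, every constant ratio below~2 is $\Sigma_2^p$-hard to attain. Consequently, unless the polynomial hierarchy collapses, no compact MIP formulation can guarantee a smaller constant, even if it is solved to optimality. Completeness for $\Sigma_2^p$ is known for the single-stage regret versions of many NP-hard problems~\cite{GW23}. Here the deterministic problem is solved by the greedy algorithm, and the hardness extends up to the ratio that is achievable in polynomial time.

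Several of our tools come from earlier work. Two-stage stochastic matroid problems with two scenarios can be solved by matroid intersection. This is shown, in a maximization form, by Zhou, Gu, Du and Sun~\cite{ZGDS27}, and closely related problems on pairs of bases are solved in~\cite{LPT22,IT20}. What is new in our algorithm is the inequality which links such a problem to the maximum regret. The hardness proof goes through minimum satisfying assignments of monotone formulas~\cite{ABMP01,DS04}. Like the results of Umans~\cite{U99} and Marx~\cite{M13} on monotone circuits, it creates a gap by means of codes and hashing and does not use the PCP theorem. The sources of the individual steps are named where they are used.

The remaining sections have the following content. Section~\ref{secpf} defines the problem and the two-scenario solution. Section~\ref{secmat} gives the 2-approximation algorithm and shows that its guarantee characterizes matroids. Section~\ref{secmst} contains the matching lower bound for spanning trees. A construction of monotone formulas needed there is carried out in the Appendix. Section~\ref{seccon} lists some questions that we leave open.

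\section{Problem formulation}
\label{secpf}

We use the model of~\cite{GKZ21}, written in terms of sets, and we put $[k]=\{1,\dots,k\}$. We are given first-stage costs $\pmb{C}\in\Rset_+^E$ and a set of second-stage cost \emph{scenarios} $\mathcal{U}=\prod_{e\in E}[\underline{c}_e,\overline{c}_e]\subseteq\Rset_+^E$. Its lowest and highest members are denoted by $\cl$ and $\cu$. In algorithmic statements all data are rational. A \emph{first-stage solution} is a subset of a feasible solution, and $\X'$ is the family of all such subsets. The total cost of $X\in\X'$ under scenario $\pmb{c}$, with the best completion, is
\[
\Inc(X,\pmb{c})=C(X)+\min\{c(B\setminus X): X\subseteq B\in\X\}.
\]
A decision maker who knew $\pmb{c}$ in advance would pay
\[
\Opt(\pmb{c})=\min_{X\in\X'}\Inc(X,\pmb{c})=\min_{B\in\X}\sum_{e\in B}\min\{C_e,c_e\}.
\]
The \emph{regret} and the \emph{maximum regret} of $X$ are
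\[
\Reg(X,\pmb{c})=\Inc(X,\pmb{c})-\Opt(\pmb{c}),\qquad Z(X)=\max_{\pmb{c}\in\mathcal{U}}\Reg(X,\pmb{c}),
\]
and the \emph{two-stage minmax regret problem} is
\begin{equation}
Z^*=\min_{X\in\X'}Z(X). \tag{\textsc{TStR}~$\mathcal{P}$}
\end{equation}
A \emph{$\rho$-approximation algorithm} returns some $X\in\X'$ with $Z(X)\le\rho Z^*$. It is not required to compute $Z(X)$.

A scenario is \emph{extreme} if $c_e\in\{\underline{c}_e,\overline{c}_e\}$ for all $e\in E$. We will need two simple facts.

\begin{obs}\label{obs1}
Let $X\in\X'$.
\begin{enumerate}
\item[(a)] The maximum in the definition of $Z(X)$ is attained by an extreme scenario.
\item[(b)] If $e\in X$ and $C_e\ge\overline{c}_e$, then $Z(X\setminus\{e\})\le Z(X)$.
\end{enumerate}
\end{obs}
\begin{proof}
Part (a) is~\cite[Corollary~1]{GKZ21}. For (b), postponing the purchase of $e$ to the second stage shows that $\Inc(X\setminus\{e\},\pmb{c})\le\Inc(X,\pmb{c})$ for all $\pmb{c}\in\mathcal{U}$.
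\end{proof}

Define
\[
H(X)=\Reg(X,\cl)+\Reg(X,\cu).
\]
A minimizer of $H$ over $\X'$ will be called a \emph{two-scenario solution}. Equivalently, it minimizes $\Inc(X,\cl)+\Inc(X,\cu)$.

The following variant of an example from~\cite{GKZ21} shows how it differs from the midpoint solution. One of two items must be selected. For a large number $M$, let $C_1=M$, $c_1=M+1$, $C_2=4M$ and $c_2\in[0,4M]$. Under the midpoint scenario it is optimal to buy item~1 now, and $Z(\{1\})=M$. On the other hand, $H(\emptyset)=1$, $H(\{1\})=M$ and $H(\{2\})=7M$. So the two-scenario solution is $\emptyset$, and $Z(\emptyset)=1$.

In general, neither $\cl$ nor $\cu$ is a worst scenario. Suppose that both of two items must be selected, with $C_1=C_2=1$ and $c_1,c_2\in[0,2]$. The solution $\{1\}$ has regret~1 under $\cl$ and under $\cu$, but regret~2 under the scenario $(0,2)$.

\section{Matroidal problems}
\label{secmat}

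In the first two parts of this section, $\X$ is the family of bases of a matroid $\M$ with rank function~$r$. Hence $\X'$ is the family of independent sets. The matroid is given by an independence oracle. We refer to~\cite{S03} for standard facts on matroids.

\subsection{Estimating the maximum regret}

For $t\ge0$ and a scenario $\pmb{c}$, let
\[
P_t=\{e\in E: C_e\le t\},\qquad S_t(\pmb{c})=\{e\in E: c_e\le t\}.
\]

\begin{lem}\label{lemint}
For every $X\in\X'$ and $\pmb{c}\in\mathcal{U}$,
\begin{equation}\label{eqint}
\Reg(X,\pmb{c})=\int_0^\infty\Big(|X\setminus P_t|+r\big(P_t\cup S_t(\pmb{c})\big)-r\big(X\cup S_t(\pmb{c})\big)\Big)\,dt.
\end{equation}
\end{lem}
\begin{proof}
For weights $\pmb{w}\ge\pmb{0}$, the base found by the greedy algorithm has exactly $r(\{e:w_e\le t\})$ elements of weight at most $t$. This gives the standard expression $\int_0^\infty(r(E)-r(\{e:w_e\le t\}))\,dt$ for the minimum weight of a base. With $w_e=\min\{C_e,c_e\}$ we get
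\[
\Opt(\pmb{c})=\int_0^\infty\big(r(E)-r(P_t\cup S_t(\pmb{c}))\big)\,dt.
\]
The completions of $X$ are the bases of the contraction $\M/X$, in which a set $S$ has rank $r(X\cup S)-|X|$. Hence
\[
\Inc(X,\pmb{c})=C(X)+\int_0^\infty\big(r(E)-r(X\cup S_t(\pmb{c}))\big)\,dt.
\]
Since $C(X)=\int_0^\infty|X\setminus P_t|\,dt$, the lemma follows by subtraction.
\end{proof}

\begin{thm}\label{thmsand}
If $\mathcal{P}$ is matroidal, then $\frac12H(X)\le Z(X)\le H(X)$ for every $X\in\X'$.
\end{thm}
\begin{proof}
The first inequality holds because $\cl,\cu\in\mathcal{U}$. For the second one, define for $S\subseteq E$
\begin{align*}
\alpha_t(S)&=|X\setminus P_t|-\big(r(X\cup P_t\cup S)-r(P_t\cup S)\big),\\
\beta_t(S)&=r(X\cup P_t\cup S)-r(X\cup S).
\end{align*}
The integrand in~(\ref{eqint}) equals $\alpha_t(S_t(\pmb{c}))+\beta_t(S_t(\pmb{c}))$. Adding an element to a set increases its rank by 0 or 1, so both functions are nonnegative. As $r$ is monotone and submodular, $r(A\cup S)-r(S)$ is nonincreasing in $S$ for each fixed $A$. Therefore $\alpha_t$ is nondecreasing and $\beta_t$ is nonincreasing with respect to inclusion. For $\pmb{c}\in\mathcal{U}$ we have $S_t(\cu)\subseteq S_t(\pmb{c})\subseteq S_t(\cl)$, and thus
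\[
\Reg(X,\pmb{c})\le\int_0^\infty\alpha_t(S_t(\cl))\,dt+\int_0^\infty\beta_t(S_t(\cu))\,dt\le\Reg(X,\cl)+\Reg(X,\cu).
\]
The last step uses~(\ref{eqint}) together with $\beta_t\ge0$ and $\alpha_t\ge0$.
\end{proof}

The two functions correspond to two kinds of mistakes. The term $\alpha_t$ accounts for elements that should not have been bought, and it is largest when all costs are low. The term $\beta_t$ accounts for missed purchases, and it is largest when all costs are high.

\subsection{Approximation algorithm}

The next proposition is essentially known (see~\cite[Theorem~10]{ZGDS27} and~\cite{LPT22,IT20}). We include a short proof for our setting.

\begin{prop}\label{propint}
If $\mathcal{P}$ is matroidal, then a two-scenario solution can be found by solving one weighted matroid intersection problem on $3n$ elements.
\end{prop}
\begin{proof}
For $X\in\X'$, the sum $\Inc(X,\cl)+\Inc(X,\cu)$ is the minimum of
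\[
\underline{c}(B_1)+\overline{c}(B_2)-\sum_{e\in X}(\underline{c}_e+\overline{c}_e-2C_e)
\]
over all bases $B_1,B_2$ containing $X$. Let $\delta_e=\max\{0,\underline{c}_e+\overline{c}_e-2C_e\}$. For fixed bases the best choice is $X=\{e\in B_1\cap B_2:\delta_e>0\}$. So it suffices to minimize
\begin{equation}\label{eqpair}
\underline{c}(B_1)+\overline{c}(B_2)-\delta(B_1\cap B_2)=\overline{c}(E)+\underline{c}(B_1)-\delta(B_1)-\overline{c}(B^*)+\delta(B_1\cap B^*),
\end{equation}
where $B^*=E\setminus B_2$ ranges over the bases of the dual matroid $\M^*$.

Create three copies $e^1,e^2,e^3$ of each $e\in E$, with weights $\underline{c}_e-\delta_e$, $-\overline{c}_e$ and $\delta_e-\overline{c}_e$, respectively. Let $\M_1$ be the direct sum of $\M$ on the copies $e^1$ and the matroid obtained from $\M^*$ by replacing each $e$ with two parallel copies $e^2,e^3$. Its rank is $n$. Let $\M_2$ be the partition matroid which only forbids choosing both $e^1$ and $e^2$. A common independent set of size $n$ consists of a base $B_1$ of $\M$ and a base $B^*$ of $\M^*$, together with a choice of $e^2$ or $e^3$ for each $e\in B^*$. The copy $e^3$ is compulsory exactly when $e\in B_1\cap B^*$. Since $\delta_e\ge0$, the smallest weight for given $B_1$ and $B^*$ equals~(\ref{eqpair}) minus the constant $\overline{c}(E)$. Hence a minimum weight common independent set of size $n$ yields an optimal pair of bases.
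\end{proof}

\begin{thm}\label{thmapp}
For matroidal problems, \textsc{TStR}~$\mathcal{P}$ has a strongly polynomial 2-approximation algorithm. The solution $X^\circ$ which it returns satisfies
\[
\tfrac12H(X^\circ)\le Z^*\le Z(X^\circ)\le H(X^\circ).
\]
\end{thm}
\begin{proof}
Compute a two-scenario solution $X^\circ$ by Proposition~\ref{propint}. A minimum weight common independent set of a given size can be found in strongly polynomial time~\cite[Chapter~41]{S03}. If $X^*$ is optimal, then Theorem~\ref{thmsand} gives $Z(X^\circ)\le H(X^\circ)\le H(X^*)\le2Z(X^*)$.
\end{proof}

In particular, the ratio conjectured in~\cite{GKZ21} for the greedy heuristic for \textsc{Selection} is attained, by a different algorithm, on all matroids. Notice also that the proofs did not use the product form of $\mathcal{U}$. Theorems~\ref{thmsand} and~\ref{thmapp} hold for every closed uncertainty set which has a componentwise least and a componentwise greatest member.

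\subsection{A characterization of matroids}

The family $\X$ is a \emph{clutter} if none of its members contains another one. Simple $s$--$t$ paths, perfect matchings and minimal cuts form clutters. The next theorem shows that the guarantee of Theorem~\ref{thmapp} fails on every clutter to which that theorem does not apply.

\begin{thm}\label{thmchar}
Let $\X$ be a clutter which is not the family of bases of a matroid. For every $M\ge2$ there are costs such that $Z^*\le1$, the two-scenario solution $X^\circ$ is unique, and $Z(X^\circ)\ge M-1$.
\end{thm}
\begin{proof}
Let $\mathcal{J}$ be the family of all sets whose complement contains a member of $\X$. It is nonempty and closed under taking subsets, and its maximal members are the complements of the members of $\X$. It is not the family of independent sets of a matroid, since otherwise $\X$ would be the family of bases of the dual. It is well known that the augmentation axiom need only be checked for pairs $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ (see~\cite[Theorem~39.1]{S03}). So there are $I,J\in\mathcal{J}$ with $I\setminus J=\{e\}$ and $J\setminus I=\{f,g\}$ such that $I\cup\{f\},I\cup\{g\}\notin\mathcal{J}$.

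Put $F=E\setminus(I\cup J)$. Each of the sets $F\cup\{e\}$ and $F\cup\{f,g\}$ contains a feasible solution, while $F\cup\{f\}$ and $F\cup\{g\}$ do not. Hence
\begin{equation}\label{eqalt}
\text{every feasible solution meets $I$ or contains both $f$ and $g$.}
\end{equation}
Let $C_f=1$ and let all other first-stage costs be $M$. The second-stage costs are $0$ on $F$ and $M$ on $I$, and $c_f,c_g\in[0,M]$.

We have $\Inc(\emptyset,\cl)=\Opt(\cl)=0$. By~(\ref{eqalt}) and the solution inside $F\cup\{e\}$, we also have $\Inc(\emptyset,\cu)=\Opt(\cu)=M$. Thus $H(\emptyset)=0$. Every nonempty $X\in\X'$ has $\Reg(X,\cl)\ge C(X)\ge1$, so $X^\circ=\emptyset$. Under the scenario with $c_f=M$ and $c_g=0$, property~(\ref{eqalt}) gives $\Inc(\emptyset,\pmb{c})\ge M$, whereas $\Opt(\pmb{c})\le1$. Therefore $Z(X^\circ)\ge M-1$. Finally, the solution inside $F\cup\{f,g\}$ contains $f$. For every scenario we thus get $\Inc(\{f\},\pmb{c})\le1+c_g$ and, by~(\ref{eqalt}), $\Opt(\pmb{c})\ge c_g$. So $Z^*\le Z(\{f\})\le1$.
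\end{proof}

\section{The minimum spanning tree problem}
\label{secmst}

In this section $\X$ is the family of spanning trees of a connected graph $G=(V,E)$, and $r$ is the rank function of its graphic matroid. We show that the factor~2 in Theorem~\ref{thmapp} cannot be lowered. The first step is an exact reduction from a max-min problem on monotone formulas. The second step creates a gap in that problem.

\subsection{A reduction from monotone formulas}

A \emph{monotone formula} is built from variables by using $\wedge$ and $\vee$, without negations or constants. Its size is the number of occurrences of variables. A set $T$ of variables \emph{satisfies} the formula if the formula is true when exactly the variables in $T$ are true.

A \emph{formula system} consists of an integer $m\ge2$, a finite nonempty alphabet $\Omega$, and monotone formulas $\Phi_{k,b}$, $k\in[m]$, $b\in\Omega$, over a common set of variables $[N]$. A word $\pmb{a}\in\Omega^m$ picks one formula for each $k$. Let
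\[
\mu(\pmb{a})=\min\{|T|: T\subseteq[N]\text{ satisfies }\Phi_{k,a_k}\text{ for all }k\in[m]\}.
\]
The set $[N]$ satisfies every monotone formula, so $\mu(\pmb{a})\le N$.

\begin{prop}\label{propred}
Given a formula system, with $N$ in unary, one can build in polynomial time an instance of \textsc{TStR Minimum Spanning Tree} with the following properties.
\begin{enumerate}
\item[(a)] From any $\pmb{a}\in\Omega^m$ one can compute in polynomial time a first-stage solution $X_{\pmb{a}}$ with $Z(X_{\pmb{a}})\le2N-\mu(\pmb{a})$.
\item[(b)] From any first-stage solution $X$ one can compute in polynomial time a word $\pmb{a}$ with $Z(X)\ge2N-\mu(\pmb{a})$.
\end{enumerate}
In particular, $Z^*=2N-\max_{\pmb{a}}\mu(\pmb{a})$.
\end{prop}
\begin{proof}
With a monotone formula $\Phi$ we associate a two-terminal \emph{network}. An occurrence of variable $i$ becomes a path of two edges, whose middle node is new and gets \emph{color}~$i$. Conjunction is series composition and disjunction is parallel composition. All nodes other than the middle ones are uncolored. Each edge has exactly one colored end, from which it inherits its color. Induction on $\Phi$ shows two facts:
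\begin{enumerate}
\item[(N1)] If $T$ satisfies $\Phi$, then the edges with colors in $T$ connect the terminals.
\item[(N2)] If a set of edges connects the terminals, then the set of its colors satisfies $\Phi$.
\end{enumerate}

The graph $G$ has an uncolored \emph{root} $o$, uncolored \emph{hubs} $h_1,\dots,h_m$, where $h_{m+1}=h_1$, and uncolored \emph{ports} $p_{k,b}$, $k\in[m]$, $b\in\Omega$. The network of $\Phi_{k,b}$ is placed between $p_{k,b}$ and $h_{k+1}$, with inner nodes of its own. For each $i\in[N]$ there are two further nodes $u_i$ and $d_i$ of color $i$, and the edge $\{o,d_i\}$ also gets color $i$. All edges and costs are listed in Table~\ref{tab1}. Let $A_0$ be the set of all switches and $\Pi$ the set of all port links.

\begin{table}[htb]
\centering
\caption{The edges of $G$ and their costs, where $W=2N+2$.}\label{tab1}
\medskip
\begin{tabular}{ll|cc}
type & edges & $C_e$ & $c_e$\\
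\hline
uncertain edge & all network edges and all $\{o,d_i\}$ & $W$ & $[0,W]$\\
switch & $\{h_k,p_{k,b}\}$ & $N$ & $W$\\
variable edge & $g_i=\{o,u_i\}$ & $2N+1$ & $W$\\
port link & $\{p_{k,b},p_{k,b'}\}$, $b\neq b'$ & $W$ & $N$\\
root link & $\{o,v\}$, $v\neq o$ uncolored & $W$ & $2N$\\
color link & $\{u_i,v\}$, $v\neq u_i$ of color $i$ & $W$ & $2N$
\end{tabular}
\end{table}

Call $X$ \emph{reduced} if $X=A\cup\{g_i:i\in J\}$ for some $A\subseteq A_0$ and $J\subseteq[N]$. Such a set is a union of disjoint stars, so it is a first-stage solution. By Observation~\ref{obs1}(b), deleting all other edges from a first-stage solution does not increase its maximum regret. For a word $\pmb{a}$ we define the reduced solution $X_{\pmb{a}}=\{\{h_k,p_{k,a_k}\}:k\in[m]\}$.

An extreme scenario is described by the set $L$ of uncertain edges of cost~0. We denote it by $\pmb{c}^L$, and we write $T(L)$ for the set of colors of the edges in $L$. The proposition follows from three claims.

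\begin{enumerate}
\item \emph{For a reduced solution $X$, given by $A$ and $J$, we have}
\begin{equation}\label{eqreg}
\Reg(X,\pmb{c}^L)=N(\nu_1+\nu_2)+N-|J\,\triangle\,T(L)|,
\end{equation}
\emph{where $\triangle$ is the symmetric difference and}
\[
\nu_1=|A|+r(L)-r(A\cup L)\ge0,\qquad \nu_2=r(A_0\cup\Pi\cup L)-r(A\cup\Pi\cup L)\ge0.
\]
We evaluate the integrand in~(\ref{eqint}), writing $S_t=S_t(\pmb{c}^L)$ and $T=T(L)$. No edge of $A_0\cup\Pi\cup L$ is incident to a node $u_i$. So adding the variable edges of $X$ to any subset of $A_0\cup\Pi\cup L$ increases its rank by exactly $|J|$. For $t\in[0,N)$ we have $P_t=\emptyset$ and $S_t=L$, and the integrand is $\nu_1$. For $t\in[N,2N)$ we have $P_t=A_0$ and $S_t=\Pi\cup L$, and the integrand is $\nu_2$.

For $t\in[2N,2N+2)$ the set $S_t$ consists of $L$ and all links. One of its components contains all uncolored nodes and all nodes with colors in $T$. Each color outside $T$ forms a component of its own. Thus $S_t$ spans all switches, and $r(X\cup S_t)=r(S_t)+|J\setminus T|$. If $t<2N+1$, then $P_t=A_0$ and the integrand is $|J|-|J\setminus T|=|J\cap T|$. If $t\ge2N+1$, then $P_t$ also contains all variable edges, and the integrand is $(N-|T|)-|J\setminus T|=N-|J\cup T|$.

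For $t\ge W$ we have $P_t=S_t=E$, and the integrand vanishes. Summing up gives~(\ref{eqreg}).

\item \emph{For every word $\pmb{a}$ we have $Z(X_{\pmb{a}})\le2N-\mu(\pmb{a})$.} Here $A=X_{\pmb{a}}$ and $J=\emptyset$. By Observation~\ref{obs1}(a), it suffices to bound~(\ref{eqreg}) for each $L$. The set $A\cup\Pi$ spans all switches, so $\nu_2=0$.

Let \emph{segment} $k$ be the set of all nodes of the networks of $\Phi_{k,b}$, $b\in\Omega$. It contains $h_{k+1}$ and the ports $p_{k,b}$. The segments are pairwise disjoint, and no uncertain edge leaves a segment. The $k$th switch of $A$ joins segment $k-1$ to segment $k$, where segment $0$ means segment $m$. If we add the switches $2,\dots,m$ to $L$ in this order, then each of them increases the rank. Hence $\nu_1\le1$. If $\nu_1=0$, then the regret is at most $N\le2N-\mu(\pmb{a})$.

If $\nu_1=1$, then $L$ and the switches $2,\dots,m$ contain a path from $p_{1,a_1}$ to $h_1=h_{m+1}$. This path crosses the segments in the order $1,\dots,m$. So $L$ connects $p_{k,a_k}$ to $h_{k+1}$ for every $k$. The networks of segment $k$ have only the node $h_{k+1}$ in common, so this connection lies within the network of $\Phi_{k,a_k}$. By (N2) and monotonicity, $T(L)$ satisfies all the formulas $\Phi_{k,a_k}$. The regret is then $2N-|T(L)|\le2N-\mu(\pmb{a})$.

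\item \emph{Let $X$ be reduced. If some hub is incident to no switch of $A$, then $Z(X)\ge2N$. Otherwise $Z(X)\ge2N-\mu(\pmb{a})$ for every word $\pmb{a}$ with $X_{\pmb{a}}\subseteq A$.} Suppose first that $h_k$ is incident to no switch of $A$. Take $L=\{\{o,d_i\}:i\in J\}$. The ports $p_{k,b}$, $b\in\Omega$, form a component of $A\cup\Pi\cup L$, and $A_0$ has an edge leaving this component. Thus $\nu_2\ge1$. Since $T(L)=J$, the regret~(\ref{eqreg}) is at least $2N$.

Suppose now that $X_{\pmb{a}}\subseteq A$, and let $T_0$ attain the minimum in the definition of $\mu(\pmb{a})$. Let $L$ consist of all uncertain edges with colors in $T_0\cup J$. By (N1), $L$ connects $p_{k,a_k}$ to $h_{k+1}$ within segment $k$, for every $k$. These paths and $X_{\pmb{a}}$ form a cycle, so $\nu_1\ge1$. Moreover, $T(L)=T_0\cup J$, and hence $|J\,\triangle\,T(L)|\le|T_0|$. The regret~(\ref{eqreg}) is at least $2N-\mu(\pmb{a})$.
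\end{enumerate}

Claim 2 is (a). For (b), we first reduce $X$. We then output a word with $X_{\pmb{a}}\subseteq A$ if there is one, and an arbitrary word otherwise. Claim 3 gives the required bound.
\end{proof}

\subsection{Hardness of approximation}

In view of Proposition~\ref{propred}, we need formula systems in which $\max_{\pmb{a}}\mu(\pmb{a})/N$ is either close to 0 or close to 1. The difficulty is that each selected formula depends on only one letter of $\pmb{a}$, so different formulas could be satisfied for unrelated reasons. The next proposition limits the number of such reasons to a constant. Its form is modeled on the list-decoding soundness of decodable PCPs~\cite{DH13}. All CNF formulas below have at least one clause and no empty clauses.

\begin{prop}\label{proplist}
For every fixed rational $\varepsilon\in(0,\frac12)$ there are a positive integer $\ell$ and a polynomial time algorithm with the following property. Given a CNF formula $\psi$ in variables $w_1,\dots,w_\kappa$, the algorithm outputs a number $N$, in unary, and monotone formulas $\Phi_1,\dots,\Phi_\kappa$ over $[N]$ such that:
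\begin{enumerate}
\item[(a)] For every satisfying assignment $\pmb{w}$ of $\psi$, some $T\subseteq[N]$ with $|T|\le\varepsilon N$ satisfies all $\Phi_i$ with $w_i=1$.
\item[(b)] For every $T\subseteq[N]$ with $|T|<(1-\varepsilon)N$ there is a set $\mathcal{W}$ of at most $\ell$ satisfying assignments of $\psi$ such that, whenever $T$ satisfies $\Phi_i$, some $\pmb{w}\in\mathcal{W}$ has $w_i=1$.
\end{enumerate}
\end{prop}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

Let $\varphi(\pmb{x},\pmb{z})$ be a Boolean formula with $\pmb{x}\in\{0,1\}^\eta$, $\eta\ge1$. Call $\pmb{x}$ a \emph{witness} if $\varphi(\pmb{x},\pmb{z})$ is true for all $\pmb{z}$. Deciding whether a witness exists is $\Sigma_2^p$-complete~\cite{S76}. As in~\cite{KS99}, we will protect witnesses by a list-decodable code. We use the following theorem of Guruswami and Sudan~\cite{GS99}. Given a prime $m$, a function $\Fset_m\to\Fset_m$ and an integer $\tau>\sqrt{\eta m}$, one can list, in time polynomial in $m$, all polynomials of degree at most $\eta$ over $\Fset_m$ that agree with the function in at least $\tau$ points.

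\begin{thm}\label{thmhard}
For every fixed rational $\varepsilon\in(0,\frac12)$, one can transform $\varphi$ in polynomial time into a positive integer $N$ and an instance of \textsc{TStR Minimum Spanning Tree} such that:
\begin{enumerate}
\item[(a)] From any $\pmb{x}\in\{0,1\}^\eta$ one can compute in polynomial time a first-stage solution $X$. If $\pmb{x}$ is a witness, then $Z(X)\le(1+\varepsilon)N$.
\item[(b)] From any first-stage solution $X$ one can compute in polynomial time a list of vectors in $\{0,1\}^\eta$. If $Z(X)<(2-\varepsilon)N$, then the list contains a witness.
\end{enumerate}
Hence it is $\Sigma_2^p$-hard to distinguish between $Z^*\le(1+\varepsilon)N$ and $Z^*\ge(2-\varepsilon)N$. This holds even if all input costs are integers not exceeding $|V|$ and all nondegenerate intervals are equal.
\end{thm}
\begin{proof}
Let $\ell$ be the constant from Proposition~\ref{proplist}, and let $m$ be the smallest prime greater than $\ell^2\eta$. Put $\Omega=\Fset_m$, and identify the positions $k\in[m]$ with the elements of $\Fset_m$. For $\pmb{x}\in\{0,1\}^\eta$, let $\Enc(\pmb{x})\in\Omega^m$ be the word whose $k$th letter is $\sum_{j\in[\eta]}x_jk^{j-1}$. For $\pmb{a}\in\Omega^m$ let
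\[
\List(\pmb{a})=\{\pmb{x}\in\{0,1\}^\eta:\Enc(\pmb{x})\text{ and }\pmb{a}\text{ agree in at least }m/\ell\text{ positions}\}.
\]
Since $m/\ell>\sqrt{\eta m}$, this list can be computed in polynomial time. Define
\[
Q=\{\pmb{a}\in\Omega^m:\List(\pmb{a})\text{ contains no witness}\}.
\]
Membership in $Q$ has a certificate which can be checked in polynomial time. It consists of one vector $\pmb{z}$ falsifying $\varphi(\pmb{x},\pmb{z})$ for each $\pmb{x}\in\List(\pmb{a})$. Represent a word $\pmb{a}$ by the bits $w_{k,b}$, $k\in[m]$, $b\in\Omega$, where $w_{k,b}=1$ if and only if $a_k=b$. The Cook--Levin construction gives, in polynomial time, a CNF formula $\psi$ in these and some further variables, such that the restrictions of its satisfying assignments to the bits $w_{k,b}$ are exactly the representations of the words in $Q$.

Apply Proposition~\ref{proplist} to $\psi$, and let $\Phi_{k,b}$ be the formula obtained for the variable $w_{k,b}$. The resulting formula system has two properties.

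\begin{enumerate}
\item \emph{If $\pmb{a}\in Q$, then $\mu(\pmb{a})\le\varepsilon N$.} Some satisfying assignment of $\psi$ has $w_{k,a_k}=1$ for all $k$, and Proposition~\ref{proplist}(a) applies.

\item \emph{If $\pmb{x}$ is a witness, then $\mu(\Enc(\pmb{x}))\ge(1-\varepsilon)N$.} Let $\pmb{a}=\Enc(\pmb{x})$. Suppose that a set $T$ with $|T|<(1-\varepsilon)N$ satisfies all $\Phi_{k,a_k}$. By Proposition~\ref{proplist}(b), there are at most $\ell$ words in $Q$ such that in each position at least one of them agrees with $\pmb{a}$. One of these words, say $\pmb{a}'$, agrees with $\pmb{a}$ in at least $m/\ell$ positions. Then $\pmb{x}\in\List(\pmb{a}')$, which contradicts $\pmb{a}'\in Q$.
\end{enumerate}

Now build the instance of Proposition~\ref{propred}. For (a), take $X=X_{\Enc(\pmb{x})}$ and use property~2. For (b), compute a word $\pmb{a}$ with $Z(X)\ge2N-\mu(\pmb{a})$ and output $\List(\pmb{a})$. If $Z(X)<(2-\varepsilon)N$, then $\mu(\pmb{a})>\varepsilon N$. By property~1 we have $\pmb{a}\notin Q$, so the list contains a witness. The last assertion follows from Table~\ref{tab1}, because $|V|\ge2N+2$.
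\end{proof}

\begin{cor}\label{corhard}
Let $1\le\rho<2$ be a constant. The following statements hold for \textsc{TStR Minimum Spanning Tree}.
\begin{enumerate}
\item[(a)] There is no polynomial time $\rho$-approximation algorithm unless $\mathrm{P}=\mathrm{NP}$.
\item[(b)] There is no polynomial time $\rho$-approximation algorithm with an $\mathrm{NP}$ oracle unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$.
\item[(c)] Given $X\in\X'$, it is NP-hard to compute a number in the interval $[Z(X),\rho Z(X)]$.
\item[(d)] Deciding whether $Z^*$ is at most a given number is strongly $\Sigma_2^p$-complete.
\end{enumerate}
\end{cor}
\begin{proof}
Choose $\varepsilon$ so that $\rho(1+\varepsilon)<2-\varepsilon$. Run a $\rho$-approximation algorithm on the instance from Theorem~\ref{thmhard}, and compute the list that corresponds to its output $X$. If a witness exists, then $Z(X)\le\rho(1+\varepsilon)N<(2-\varepsilon)N$, so the list contains one. An NP oracle can test each member of the list, which proves (b). If $\varphi$ has no variables $\pmb{z}$, then the witnesses are its satisfying assignments. They can be tested without an oracle, which proves (a).

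For (c), let $\chi(\pmb{z})$ be any Boolean formula, and put $\eta=1$ and $\varphi(\pmb{x},\pmb{z})=\neg\chi(\pmb{z})$. Let $X$ be the solution computed from $\pmb{x}=0$. If $\chi$ is unsatisfiable, then $\pmb{x}$ is a witness and $Z(X)\le(1+\varepsilon)N$. Otherwise there is no witness and $Z(X)\ge(2-\varepsilon)N$.

The hardness in (d) is part of Theorem~\ref{thmhard}. For membership, Observation~\ref{obs1}(a) shows that $Z^*$ is at most a given number if and only if there is a forest whose regret under all extreme scenarios is at most this number. The regret under a given scenario is computable in polynomial time.
\end{proof}

Parts (a)--(c) are tight. Theorem~\ref{thmapp} gives a 2-approximate solution, and by Theorem~\ref{thmsand} the easily computed number $H(X)$ lies in $[Z(X),2Z(X)]$.

An optimal solution of a MIP can be found in polynomial time with an NP oracle. So, unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, one cannot construct in polynomial time a MIP whose optimal solutions give $\rho$-approximate first-stage solutions for a constant $\rho<2$. In this sense the compact formulations obtained in~\cite{GKZ21} for \textsc{Selection} have no analogue for spanning trees.

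\section{Conclusions}
\label{seccon}

We have determined the approximability of the two-stage minmax regret problem with interval costs for the class of matroidal problems and for \textsc{Minimum Spanning Tree}. The lowest and the highest scenario determine the maximum regret up to a factor of~2, and one matroid intersection gives a 2-approximate solution. Among clutters, this approach has a bounded ratio only for matroids. For spanning trees no smaller constant is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$, and an NP oracle does not help unless the polynomial hierarchy collapses.

Our lower bound does not apply to special matroids such as the uniform or laminar ones, and we have not determined the ratio of the greedy heuristic from~\cite{GKZ21}. The graphs in our reduction need not be planar, so a better ratio may be possible for planar or series-parallel graphs. It would also be useful to know whether Theorem~\ref{thmsand} has a counterpart for three or more stages.

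\section*{Appendix}

We prove Proposition~\ref{proplist} in three steps. Lemma~\ref{lemcode} gives a code which monotone formulas can decode without contradiction when a constant fraction of the positions carries both values. Lemma~\ref{lempin} uses it to obtain the list property for all sets whose size is at most a constant multiple of the intended size. Hashing then turns this constant factor into the gap between $\varepsilon N$ and $(1-\varepsilon)N$.

The \emph{graph} of a string $\pmb{y}\in\{0,1\}^R$ is the set $\{(v,y_v):v\in[R]\}$. A position $v$ is \emph{ambiguous} in a set $S\subseteq[R]\times\{0,1\}$ if $S$ contains both $(v,0)$ and $(v,1)$. The first lemma uses the distance amplification of Alon et al.~\cite{ABNNR92}, repeated a logarithmic number of times in the manner of~\cite{D07}.

\begin{lem}\label{lemcode}
In time polynomial in $\kappa$ one can construct a number $R$, in unary, and monotone formulas $D_{i,b}$, $i\in[\kappa]$, $b\in\{0,1\}$, over the variables $[R]\times\{0,1\}$ such that, for some map $f:\{0,1\}^\kappa\to\{0,1\}^R$:
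\begin{enumerate}
\item[(a)] For all $\pmb{w}$ and $i$, the graph of $f(\pmb{w})$ satisfies $D_{i,w_i}$.
\item[(b)] If $S$ satisfies both $D_{i,0}$ and $D_{i,1}$ for some $i$, then at least $R/4$ positions are ambiguous in~$S$.
\end{enumerate}
\end{lem}
\begin{proof}
We use explicit expanders (see~\cite[Section~2]{D07}). There are constants $d_0$ and $\gamma_0>0$ such that, for every $\nu$, one can construct in time polynomial in $\nu$ a $d_0$-regular multigraph on $[\nu]$ in which at least $\gamma_0|A|$ edges leave each set $A$ with $|A|\le\nu/2$. Such a set has at least $\gamma_0|A|/d_0$ neighbors outside itself. Fix an integer $\varrho$ with $(1+\gamma_0/d_0)^\varrho\ge4$, and let $B(v)$ be the ball of radius $\varrho$ around $v$. Each ball has at most $\Delta=(d_0+1)^\varrho$ nodes, and
\begin{equation}\label{eqexp}
\Big|\bigcup_{i\in A}B(i)\Big|\ge\min\{4|A|,\nu/2\}\qquad\text{for all }A\subseteq[\nu].
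\end{equation}
List the nodes of $B(v)$ as $v_1,\dots,v_\Delta$, with repetitions if necessary.

One \emph{round} encodes a string $\pmb{y}\in\{0,1\}^\nu$ by a string of length $2^\Delta\nu$. The new positions are the pairs $(v,\xi)$ with $v\in[\nu]$ and $\xi\in\{0,1\}^\Delta$. The bit in position $(v,\xi)$ is $\bigoplus_{j\in[\Delta]}\xi_jy_{v_j}$, where $\oplus$ is addition modulo~2. Write $\langle v,\xi,\beta\rangle$ for the variable which corresponds to this position and the value $\beta$. Let $\xi^j$ be $\xi$ with the $j$th bit flipped. For $i\in[\nu]$ and $b\in\{0,1\}$ define
\[
G_{i,b}=\bigwedge_{(v,j):\,v_j=i}\ \bigwedge_{\xi\in\{0,1\}^\Delta}\ \bigvee_{\beta\in\{0,1\}}\Big(\langle v,\xi,\beta\rangle\wedge\langle v,\xi^j,\beta\oplus b\rangle\Big).
\]
The node $i$ occurs in the list of $B(v)$ exactly when $v\in B(i)$. So the first conjunction has between $1$ and $\Delta^2$ terms, and $G_{i,b}$ has size at most $4\Delta^22^\Delta$. For a set $S'$ of new variables, let $S=\{(i,b):S'\text{ satisfies }G_{i,b}\}$. The round has two properties.

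\begin{enumerate}
\item \emph{If $S'$ contains the graph of the encoding of $\pmb{y}$, then $S$ contains the graph of $\pmb{y}$.} Indeed, the bits in positions $(v,\xi)$ and $(v,\xi^j)$ add up to $y_{v_j}$.

\item \emph{If a fraction $\gamma$ of the old positions is ambiguous in $S$, then a fraction at least $\min\{2\gamma,1/4\}$ of the new positions is ambiguous in $S'$.} Let $i$ be ambiguous in $S$, let $v\in B(i)$, and choose $j$ with $v_j=i$. Suppose that for some $\xi$ neither $(v,\xi)$ nor $(v,\xi^j)$ is ambiguous in $S'$. Then the corresponding disjunction is true for at most one value of $b$, a contradiction. Hence at least half of the positions $(v,\xi)$, $\xi\in\{0,1\}^\Delta$, are ambiguous. By~(\ref{eqexp}), this applies to a fraction at least $\min\{4\gamma,1/2\}$ of all $v$.
\end{enumerate}

Start with $\nu=\kappa$ and perform $\lceil\log_2\kappa\rceil$ rounds. Let $f$ be the composition of the encodings and let $R$ be the final length. The formula $D_{i,b}$ is obtained from the variable $(i,b)$ by replacing, round after round, each variable with its formula $G$. In each round the length and the formula sizes grow by a constant factor, so the construction is polynomial in $\kappa$. Property~1 gives (a). Under the assumption of (b), a fraction at least $1/\kappa$ of the original positions is ambiguous. By property~2, the fraction after $j$ rounds is at least $\min\{2^j/\kappa,1/4\}$, which gives (b).
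\end{proof}

The second lemma rests on the idea that, after conditioning on the values in a few random positions, most other positions become determined. Similar arguments appear in~\cite{FK00,BRS11}.

\begin{lem}\label{lempin}
Fix a positive integer $K$. Given a CNF formula $\psi$ in variables $w_1,\dots,w_\kappa$, one can construct in polynomial time a set $Y$, a positive integer $s\le|Y|$, and monotone formulas $\Psi_1,\dots,\Psi_\kappa$ over $Y$ such that:
\begin{enumerate}
\item[(a)] For every satisfying assignment $\pmb{w}$ of $\psi$, some $S\subseteq Y$ with $|S|=s$ satisfies all $\Psi_i$ with $w_i=1$.
\item[(b)] For every $S\subseteq Y$ with $|S|\le Ks$ there is a set $\mathcal{W}$ of at most $2K$ satisfying assignments of $\psi$ such that, whenever $S$ satisfies $\Psi_i$, some $\pmb{w}\in\mathcal{W}$ has $w_i=1$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $R$, $f$ and $D_{i,b}$ from Lemma~\ref{lemcode}. Put $d=8K$, $Y=[R]^d\times\{0,1\}^d$ and $s=R^d$. For $0\le j\le d$, $I\in[R]^j$ and $\sigma\in\{0,1\}^j$ we define a formula $F_{I,\sigma}$. If $j=d$, it is the variable $(I,\sigma)$. If $j<d$, then
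\[
F_{I,\sigma}=\bigwedge_{v\in[R]}\big(F_{Iv,\sigma0}\vee F_{Iv,\sigma1}\big),
\]
where juxtaposition means appending an entry. For $j<d$, let $D^{I,\sigma}_{i,b}$ be obtained from $D_{i,b}$ by replacing each variable $(v,\beta)$ with $F_{Iv,\sigma\beta}$. Let $\psi^{I,\sigma}$ be obtained from $\psi$ by replacing each positive literal $w_i$ with $D^{I,\sigma}_{i,1}$ and each negative literal $\neg w_i$ with $D^{I,\sigma}_{i,0}$. Finally, let
\begin{equation}\label{eqpsi}
\Psi_i=\bigwedge_{j=0}^{d-1}\ \bigwedge_{I\in[R]^j}\ \bigvee_{\sigma\in\{0,1\}^j}\Big(F_{I,\sigma}\wedge\psi^{I,\sigma}\wedge D^{I,\sigma}_{i,1}\Big).
\end{equation}
All these formulas are monotone. They have polynomial size because $d$ is a constant.

To prove (a), let $\pmb{y}=f(\pmb{w})$, and let $\pmb{y}_I$ be the sequence of the bits of $\pmb{y}$ in the positions $I$. Take $S=\{(I,\pmb{y}_I):I\in[R]^d\}$. By downward induction on the length of $I$, the set $S$ satisfies every $F_{I,\pmb{y}_I}$. By Lemma~\ref{lemcode}(a) and monotonicity, it satisfies every $D^{I,\pmb{y}_I}_{i,w_i}$, and hence every $\psi^{I,\pmb{y}_I}$. So if $w_i=1$, then the choice $\sigma=\pmb{y}_I$ makes each disjunction in~(\ref{eqpsi}) true.

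To prove (b), let $|S|\le Ks$ and put $\Lambda(I)=\{\sigma:S\text{ satisfies }F_{I,\sigma}\}$. For $I$ of length $j<d$ and $\sigma\in\Lambda(I)$, let
\[
S_{I,\sigma}=\{(v,\beta):\sigma\beta\in\Lambda(Iv)\}.
\]
Let $\amb(I)$ be the sum, over $\sigma\in\Lambda(I)$, of the fractions of positions that are ambiguous in $S_{I,\sigma}$. By the definition of $F_{I,\sigma}$, the set $S_{I,\sigma}$ contains at least one value for every position. Therefore
\[
\frac1R\sum_{v\in[R]}|\Lambda(Iv)|\ge|\Lambda(I)|+\amb(I).
\]
Let $\lambda_j$ and $\omega_j$ be the averages of $|\Lambda(I)|$ and $\amb(I)$, respectively, over $I\in[R]^j$. We get $\lambda_{j+1}\ge\lambda_j+\omega_j$ for $j<d$, and $\lambda_d=|S|/s\le K$. Hence $\lambda_j\le K$ for all $j$, and $\omega_0+\dots+\omega_{d-1}\le K$.

Choose $j\in\{0,\dots,d-1\}$ uniformly at random, and then choose $I\in[R]^j$ uniformly at random. The expectation of $|\Lambda(I)|$ is at most $K$, and that of $\amb(I)$ is at most $K/d=1/8$. By Markov's inequality, $|\Lambda(I)|\ge2K+1$ has probability less than $1/2$, and $\amb(I)\ge1/4$ has probability at most $1/2$. So we can fix a sequence $I$, of length less than $d$, with
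\[
|\Lambda(I)|\le2K\qquad\text{and}\qquad\amb(I)<1/4.
\]

Let $\sigma\in\Lambda(I)$. The set $S$ satisfies $D^{I,\sigma}_{i,b}$ if and only if $S_{I,\sigma}$ satisfies $D_{i,b}$. Fewer than $R/4$ positions are ambiguous in $S_{I,\sigma}$. By Lemma~\ref{lemcode}(b), for each $i$ the set $S$ thus satisfies at most one of $D^{I,\sigma}_{i,0}$ and $D^{I,\sigma}_{i,1}$. Define $\pmb{w}^\sigma$ by setting $w^\sigma_i=1$ if and only if $S$ satisfies $D^{I,\sigma}_{i,1}$. Whenever $S$ satisfies $D^{I,\sigma}_{i,b}$, we then have $w^\sigma_i=b$. Consequently, if $S$ satisfies $\psi^{I,\sigma}$, then $\pmb{w}^\sigma$ satisfies $\psi$. So
\[
\mathcal{W}=\{\pmb{w}^\sigma:\sigma\in\Lambda(I),\ S\text{ satisfies }\psi^{I,\sigma}\}
\]
is a set of at most $2K$ satisfying assignments. If $S$ satisfies $\Psi_i$, then the disjunction in~(\ref{eqpsi}) which belongs to the fixed $I$ is true. This gives some $\pmb{w}^\sigma\in\mathcal{W}$ with $w^\sigma_i=1$.
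\end{proof}

The last step uses pairwise independent sampling~\cite{CG89} as a disperser.

\begin{proof}[Proof of Proposition~\ref{proplist}]
Let $K=\lceil2/\varepsilon^2\rceil$ and $\ell=2K$, and apply Lemma~\ref{lempin}. Let $p$ be the smallest prime with $p\ge\max\{|Y|,s/\varepsilon\}$, and identify $Y$ with a subset of $\Fset_p$. Put $\theta=\lfloor\varepsilon p/s\rfloor/p$. Since $\varepsilon p/s\ge1$, we have
\[
\frac{\varepsilon}{2s}\le\theta\le\frac{\varepsilon}{s}.
\]
The new variables are the $N=p^2$ pairs $(u,v)\in\Fset_p^2$. For $y\in Y$ let
\[
\Gamma(y)=\big\{(u,v)\in\Fset_p^2: uy+v\in\{0,1,\dots,\theta p-1\}\big\},
\]
and let $\Gamma(S)=\bigcup_{y\in S}\Gamma(y)$ for $S\subseteq Y$. For a uniformly random pair, the events $(u,v)\in\Gamma(y)$, $y\in Y$, have probability $\theta$ and are pairwise independent. Obtain $\Phi_i$ from $\Psi_i$ by replacing each variable $y$ with the conjunction of the variables in $\Gamma(y)$. This takes polynomial time. A set $T$ satisfies $\Phi_i$ if and only if $S(T)=\{y\in Y:\Gamma(y)\subseteq T\}$ satisfies $\Psi_i$.

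For (a), take $S$ from Lemma~\ref{lempin}(a) and let $T=\Gamma(S)$. Then $|T|\le s\theta N\le\varepsilon N$ and $S\subseteq S(T)$.

For (b), it suffices by Lemma~\ref{lempin}(b) to show that $|S(T)|\le Ks$. Suppose that $S=S(T)$ is larger. The number of $y\in S$ with $(u,v)\in\Gamma(y)$ has mean $\theta|S|$ and variance at most $\theta|S|$. By Chebyshev's inequality, it is zero with probability at most
\[
\frac{1}{\theta|S|}\le\frac{2}{\varepsilon K}\le\varepsilon.
\]
Thus $|T|\ge|\Gamma(S)|\ge(1-\varepsilon)N$, contrary to the assumption of (b).
\end{proof}

\end{document}
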